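# Renormalizing Variational Inference in Function-Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space variational inference fits a Bayesian neural network under a Gaussian process (GP) prior by comparing the two at finitely many measurement points. Burt et al. (2020) proved that the Kullback-Leibler (KL) divergence which this comparison approximates is infinite for every distribution over the weights. In this work, we determine what the method converges to as the number of measurement points grows. For smooth networks with bounded weights whose functions lie in the reproducing kernel Hilbert space $\mathcal H$ of the prior, the divergent part of the objective is a constant. What remains is the evidence lower bound for an explicit prior: the volume measure on the set of network functions, weighted by $\exp(-\frac12\|f\|_{\mathcal H}^2)$. For single hidden layer tanh networks with weights in suitable boxes, we show that this prior tends to the intended Matérn process as the width grows. The maximizers therefore converge to the exact GP posterior, although each has infinite KL divergence from it. In contrast, under a sufficiently smooth prior, the maximizers for a ReLU network of any fixed depth and width collapse onto affine functions, whatever the data.

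## 1. Introduction

Prior knowledge is easier to express about a function than about the weights of a network that computes it. Sun et al. (2019) therefore proposed training Bayesian neural networks (BNNs) against a GP prior, penalizing the KL divergence between the two processes on random measurement sets. They proved consistency when the variational family consists of all Gaussian processes. For the families actually used, Burt et al. (2020) showed that the divergence between the processes is infinite. They stressed the need to check whether the resulting predictive distribution resembles the exact one.

Later work has mostly avoided the infinity by changing the problem. Rudner et al. (2022) use priors induced from weight space. Wild et al. (2022) and Cinquin and Bamler (2025) use other divergences. Cinquin et al. (2024) build a Laplace approximation around a network regularized by the norm of the reproducing kernel Hilbert space (RKHS). This leaves open what the original method does as its penalty approaches the infinite divergence.

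In this work, we prove three results on this question.

- **A finite limit (Theorem 1).** For smooth models inside the RKHS, the objective converges after adding a constant. Its maximizers converge to the Bayesian posterior under an explicit prior on network functions.
- **Recovery of the GP posterior (Theorem 2).** For wide single hidden layer (1HL) tanh networks and any Matérn prior, this posterior converges to the exact GP posterior.
- **Collapse (Theorem 3).** For ReLU networks and smooth priors, the maximizers converge to distributions on affine functions. This covers mean-field Gaussian families under the squared exponential kernel, a setting used by Sun et al. (2019).

The KL divergence is infinite in all three cases, so its being infinite does not tell us whether the method works.

Our starting point is that the objective contains the mutual information between a function and its noisy values. Maximizing this information in a regular model leads to the Jeffreys prior (Bernardo, 1979; Clarke and Barron, 1994). With a cost term, it leads to a tilted Jeffreys prior (Yang and Combes, 2025). Those results assume a one-to-one, non-degenerate parameterization, which networks lack. Theorem 1 extends them to parameterizations that overlap and degenerate, and to arbitrary variational families. Theorems 2 and 3 need separate arguments. All proofs are in the appendices.

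## 2. Background

We fix notation, recall the negative result of Burt et al. (2020), and define the objective.

**Notation.** Inputs lie in $\mathcal X=[0,1]^d$. Measurement points are drawn from a distribution $\rho$ whose density is bounded away from $0$ and $\infty$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$, and $\lambda$ for Lebesgue measure. Distributions over functions are Borel measures on $C(\mathcal X)$, and their convergence means weak convergence.

The prior $P$ is a centered GP with continuous paths, kernel $K$ and RKHS $\mathcal H$. For a Matérn kernel of smoothness $\nu$, the space $\mathcal H$ consists of the restrictions to $\mathcal X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. The likelihood $\ell_D(f)$ is a bounded, continuous, strictly positive function of the values of $f$ at $n$ training inputs. The exact posterior is $P_D$.

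**The infinite divergence.** A parametric model is a map $g:\mathbb R^k\to C(\mathcal X)$. A distribution $Q_\theta$ over its parameters induces the distribution $Q=g_*Q_\theta$ over functions.

**Proposition 1** (Burt et al., 2020, Proposition 4). *Suppose that $\theta\mapsto g(\theta)(x)$ is locally Lipschitz for each $x$, and that $P$ has full-rank marginals of arbitrarily large size. Then $\mathrm D_{KL}(g_*Q_\theta,P)=\infty$ for every $Q_\theta$.*

**The functional variational objective.** The measurement set $A$ consists of independent points $a_1,\dots,a_m\sim\rho$ and an independently chosen subset $A_0$ of the training inputs. The subset may be empty, complete or a mini-batch, with a law that does not depend on $m$. For GP priors, Sun et al. (2019) inject Gaussian noise into the function values. Fix $\varepsilon>0$, and let $Q_A^\varepsilon$ be the law of
$$Y=f_A+\varepsilon\xi,\qquad f\sim Q,\quad \xi\sim\mathcal N(0,I),$$
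where $f_A$ is the vector of values of $f$ on $A$. The objective is
$$\mathcal L_m(Q)=\int\log\ell_D\,dQ-\mathbb E_A\,\mathrm D_{KL}(Q_A^\varepsilon,P_A^\varepsilon).\tag{1}$$
Putting a fixed weight on the penalty amounts to replacing $\ell_D$ by a power of itself.

An infinite sequence of noisy values determines $f$, so the penalty increases to $\mathrm D_{KL}(Q,P)$ as $m\to\infty$. Under Proposition 1, $\mathcal L_m(Q)\to-\infty$ for every parametric $Q$. We say that $Q_m\in\mathcal Q$ are *near-maximizers* over a family $\mathcal Q$ if $\mathcal L_m(Q_m)\ge\sup_{\mathcal Q}\mathcal L_m-o(1)$.

## 3. Limits of the objective in function-space

We first treat general smooth models, then let the width of a tanh network grow, and finally turn to ReLU networks.

**Parametric distributions inside the RKHS.** Let $\Theta\subset\mathbb R^k$ be a compact box with non-empty interior, and put
$$G(\theta)_{ij}=\langle\partial_ig(\theta),\partial_jg(\theta)\rangle,\qquad J(\theta)=\sqrt{\det G(\theta)}.$$
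We call $(g,\Theta)$ *admissible* if:

1. $g:\mathbb R^k\to C(\mathcal X)$ is twice continuously differentiable;
2. $g$ maps $\Theta$ continuously into $\mathcal H$;
3. $J$ is not identically zero on $\Theta$.

The map $g$ need not be injective, and $J$ may vanish. Under a Matérn prior, fully connected tanh networks of every depth and width are admissible on every box (Lemma 3).

Let $M=g(\Theta)$, and let $V$ be $k$-dimensional Hausdorff measure on $M$ in the metric of $L^2(\rho)$. Where $g$ is one-to-one, $V$ is the image of $J(\theta)\,d\theta$. Define the *effective prior* $\Pi$, its posterior $\Pi_D$ and the constant $Z_D$ by
$$\Pi(df)\propto e^{-\frac12\|f\|_{\mathcal H}^2}\,V(df),\qquad \Pi_D(df)=Z_D^{-1}\,\ell_D(f)\,e^{-\frac12\|f\|_{\mathcal H}^2}\,V(df).\tag{2}$$
With $K_A$ the kernel matrix on $A$, set
$$c_m=\mathbb E_A\,\mathrm D_{KL}\big(\mathcal N(0,\varepsilon^2I),\mathcal N(0,K_A+\varepsilon^2I)\big),\qquad r_m=\frac k2\log\frac{m}{2\pi e\varepsilon^2}.$$
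Neither constant depends on $Q$.

**Theorem 1.** *Let $(g,\Theta)$ be admissible.*

*(i) For every distribution $Q$ on $M$,*
$$\lim_{m\to\infty}\big(\mathcal L_m(Q)+c_m-r_m\big)=\log Z_D-\mathrm D_{KL}(Q,\Pi_D).\tag{3}$$

*(ii) If distributions $Q_m$ on $M$ converge to $Q$, then $\limsup_m(\mathcal L_m(Q_m)+c_m-r_m)$ is at most the right side of (3).*

*(iii) Let $Q_m$ be near-maximizers over any family $\mathcal Q$ of distributions on $M$. Every limit point $Q^*$ satisfies*
$$\mathrm D_{KL}(Q^*,\Pi_D)\le\inf_{Q\in\mathcal Q}\mathrm D_{KL}(Q,\Pi_D).$$
*If the infimum is zero, then $Q_m\to\Pi_D$ and $\sup_{\mathcal Q}\mathcal L_m+c_m-r_m\to\log Z_D$.*

**Remark 1.** With many measurement points, function-space inference becomes ordinary variational inference under the prior $\Pi$. The noise level $\varepsilon$ drops out, and $\rho$ enters only through $V$. The exponent in (2) is the regularizer of Cinquin et al. (2024). The factor $J$ also appears in the function-space point estimates of Qiu et al. (2023).

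**Wide tanh networks and Gaussian processes.** The prior $\Pi$ is singular with respect to $P$, and Theorem 1 does not say that the two are close. We now show that they become close as the width grows.

For $u=(w,b)\in\mathbb R^{d+1}$, write $\phi_u(x)=\tanh(w\cdot x+b)$. Draw an initialization $u_1^0,u_2^0,\dots$ independently from $\mathcal N(0,I)$. Fix any $R>0$ and $\beta\in(0,\frac12)$, and consider
$$g(\theta)=\frac1{\sqrt N}\sum_{i=1}^Nv_i\phi_{u_i},\qquad |v_i|\le N^\beta,\quad|u_i-u_i^0|_\infty\le R.\tag{4}$$
Both layers are inferred, and $R$ may be arbitrarily large. Let $\Pi^N$ be the effective prior of this model.

**Theorem 2.** *Let $K$ be any Matérn kernel. For almost every initialization, $\Pi^N\to P$ as $N\to\infty$. Consequently, if $Q_{N,m}$ are near-maximizers of $\mathcal L_m$ over all distributions on the weights in (4), then*
$$\lim_{N\to\infty}\ \lim_{m\to\infty}Q_{N,m}=P_D,$$
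*although $\mathrm D_{KL}(Q_{N,m},P_D)=\infty$ for all $N$ and $m$.*

**Remark 2.** It follows that $Q_{N,m_N}\to P_D$ whenever $m_N$ grows fast enough. There is no upper limit on $m_N$. Unlike in the central limit theorem of Neal (1996), the weights are dependent under $\Pi^N$, and the limiting kernel is the chosen $K$ rather than one determined by the activation.

**ReLU networks.** A function with a kink is not in the RKHS of a smooth kernel, so Theorem 1 does not apply. Fix a ReLU architecture, now with unrestricted weights. Let $p\ge1$ bound the number of breakpoints of its functions along any line. Let $q\ge1$ bound its pseudo-dimension, which is the VC dimension of the sets $\{(x,t):f(x)\ge t\}$. For hidden widths $N_1,\dots,N_L$ and $k$ weights, one can take $p=\prod_l(N_l+1)$ and $q=O(kL\log k)$ (Bartlett et al., 2019).

Let $\operatorname{dist}(f)$ be the $L^1(\mathcal X)$ distance from $f$ to the affine functions. Let $\delta_0$ be the point mass at the zero function.

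**Theorem 3.** *Suppose that, for some $s\in(\frac32,2]$, every $h\in\mathcal H$ has an extension with $\|h\|_{H^s(\mathbb R^d)}\le C_K\|h\|_{\mathcal H}$. Then for all $m\ge2$ and every distribution $Q$ of network functions,*
$$\int\operatorname{dist}(f)^2\,Q(df)\le\frac{Cp}{m^{1-3/(2s)}}\Big(q\log(mq)+\big[\mathcal L_m(\delta_0)-\mathcal L_m(Q)\big]_+\Big).\tag{5}$$
*The constant $C$ does not depend on $m$, $Q$ or the architecture. In particular, the left side tends to zero along near-maximizers over any family with $\sup_{\mathcal Q}\mathcal L_m\ge\mathcal L_m(\delta_0)$.*

The smoothness assumption holds for the squared exponential kernel with $s=2$. It holds for Matérn kernels with $\nu+d/2>3/2$, and hence for all Matérn kernels when $d\ge3$. The condition on $\mathcal Q$ holds for the family of all distributions. Under a Gaussian likelihood it also holds for mean-field Gaussians, by Lemma 1, since the output layer can be scaled toward zero.

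**Remark 3.** Bringing the penalty closer to the functional KL divergence eventually removes all nonlinearity from the fit. At fixed depth, a number of measurement points polynomial in the width is enough. This is consistent with experiments of Cinquin and Bamler (2025) on a related linearized objective. There, small ReLU networks underfit under smooth priors, while tanh networks did well at smaller sizes.

## 4. Consequences for Benchmarking Functional Variational Inference

**Linear models.** Burt et al. (2020) propose Bayesian linear regression as a benchmark. Let $g(\theta)=\sum_j\theta_j\varphi_j$ with linearly independent features $\varphi_j\in\mathcal H$. Then $J$ is constant, and $\Pi$ is the centered Gaussian with precision matrix $(\langle\varphi_i,\varphi_j\rangle_{\mathcal H})_{ij}$, truncated to $\Theta$. For $\varphi_j=K(z_j,\cdot)$ this is the truncated Subset of Regressors prior (Wahba, 1990). The objective thus recovers a classical GP approximation in spite of Proposition 1.

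**Nonlinear models.** A linear benchmark cannot detect the factor $J$. In a 1HL tanh network, $J$ contains the product $\prod_i|v_i|^{d+1}$, so the effective prior pushes output weights away from zero. Theorem 1 also shows that the optimal objectives of two admissible models, with $k<k'$ parameters and unrestricted families, differ by $\frac{k'-k}2\log m+O(1)$. For large $m$, the larger model scores higher on any fixed data set.

**Conclusions.** For smooth models inside the RKHS, the infinite part of the objective does not affect the maximizer, and wide tanh networks recover the GP posterior. For ReLU networks under smooth priors, the divergence depends on $Q$ and forces an affine fit.

Our results concern exact optimization of (1), without errors from gradient estimation. Theorems 1 and 2 assume bounded weights, give no rates, and do not cover tanh networks under the squared exponential kernel. Theorem 2 uses an unrestricted variational family, and we do not claim that mean-field families reach $P_D$. We also do not claim that the exponent in (5) is optimal.

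## References

- P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.
- J. M. Bernardo. Reference posterior distributions for Bayesian inference. *J. R. Stat. Soc. B* 41, 1979.
- B. Berndtsson. Zeros of analytic functions of several variables. *Ark. Mat.* 16, 1978.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *J. Funct. Anal.* 22, 1976.
- D. R. Burt, S. W. Ober, A. Garriga-Alonso and M. van der Wilk. Understanding variational inference in function-space. arXiv:2011.09421, 2020.
- T. Cinquin and R. Bamler. Well-defined function-space variational inference in Bayesian neural networks via regularized KL-divergence. *UAI*, 2025.
- T. Cinquin, M. Pförtner, V. Fortuin, P. Hennig and R. Bamler. FSP-Laplace: function-space priors for the Laplace approximation in Bayesian deep learning. *NeurIPS*, 2024.
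- B. S. Clarke and A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* 41, 1994.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- B. Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. *Proc. AMS* 121, 1994.
- G. Koliander, G. Pichler, E. Riegler and F. Hlawatsch. Entropy and source coding for integer-dimensional singular random variables. *IEEE Trans. Inf. Theory* 62, 2016.
- R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge, 2025.
- S. Qiu, T. G. J. Rudner, S. Kapoor and A. G. Wilson. Should we learn most likely functions or parameters? *NeurIPS*, 2023.
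- T. G. J. Rudner, Z. Chen, Y. W. Teh and Y. Gal. Tractable function-space variational inference in Bayesian neural networks. *NeurIPS*, 2022.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62, 1967.
- S. Sun, G. Zhang, J. Shi and R. Grosse. Functional variational Bayesian neural networks. *ICLR*, 2019.
- H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
- V. Vlačić and H. Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994, 2019.
- G. Wahba. *Spline Models for Observational Data*. SIAM, 1990.
- V. D. Wild, R. Hu and D. Sejdinovic. Generalized variational inference in function spaces: Gaussian measures meet Bayesian deep learning. *NeurIPS*, 2022.
- S. Yang and R. Combes. From Bayesian asymptotics to general large-scale MIMO capacity. arXiv:2504.13325, 2025.

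## Appendix A. Definitions and Lemmas

### A.1 Standard facts

We write $\operatorname{Ent}(T)$ for the Shannon entropy of a discrete variable. For a reference measure $V$, we put $\operatorname{Ent}_V(Q)=-\int\log\frac{dQ}{dV}\,dQ$ if $Q\ll V$, and $-\infty$ otherwise. For Hausdorff measure, this is the entropy studied by Koliander et al. (2016). The first three facts below can be found in Polyanskiy and Wu (2025).

**(F1)** Let $f\sim Q$, and let $Y$ have conditional law $p_f$ and marginal law $p_Q$. For any distribution $\mu$,
$$\int\mathrm D_{KL}(p_f,\mu)\,Q(df)=I(f;Y)+\mathrm D_{KL}(p_Q,\mu).$$

**(F2)** (Donsker-Varadhan.) For a finite measure $V$ on a Polish space,
$$\operatorname{Ent}_V(Q)=\inf_\psi\Big\{\log\int e^\psi dV-\int\psi\,dQ\Big\},$$
over bounded continuous $\psi$. Moreover, $\int\psi\,dQ\le\log\int e^\psi dV-\operatorname{Ent}_V(Q)$ for all measurable $\psi\ge0$.

**(F3)** (Shannon lower bound.) If $U\in\mathbb R^k$ has law $\mu$ and $\mathbb E|\hat U-U|^2\le k\tau$, then $I(U;\hat U)\ge\operatorname{Ent}_\lambda(\mu)-\frac k2\log(2\pi e\tau)$.

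**(F4)** (Area formula; Kirchheim, 1994.) For measurable $E\subset\Theta$ and $\psi\ge0$,
$$\int_E\psi(g(\theta))J(\theta)\,d\theta=\int\psi(f)\,\#\big(g^{-1}(f)\cap E\big)\,V(df).$$
In particular, $0<V(M)<\infty$ for an admissible model, and the image of $\{J=0\}$ is $V$-null.

**(F5)** For a bounded operator $B$ between Hilbert spaces and $\gamma>0$, completing the square gives
$$\langle y,(BB^*+\gamma)^{-1}y\rangle=\min_h\Big\{\|h\|^2+\frac{\|y-Bh\|^2}\gamma\Big\}=\max_u\big\{2\langle u,y\rangle-\langle u,(BB^*+\gamma)u\rangle\big\}.$$

### A.2 Decomposing the objective

Define
$$S_m(f)=\mathbb E_A\,f_A^\top(K_A+\varepsilon^2I)^{-1}f_A,\qquad I_m(Q)=I(f;Y\mid A)=I(f;A,Y).$$

**Lemma 1.** *If $\int S_m\,dQ<\infty$, then*
$$\mathcal L_m(Q)+c_m=\int\big(\log\ell_D-\tfrac12S_m\big)\,dQ+I_m(Q).$$
*Otherwise $\mathcal L_m(Q)=-\infty$.*

*Proof.* Apply (F1) given $A$, with $p_f=\mathcal N(f_A,\varepsilon^2I)$ and $\mu=P_A^\varepsilon$. The left side averages over $A$ to $c_m+\frac12\int S_m\,dQ$, which gives the formula. For the last claim, use (F2) with $\psi(y)=\frac14y^\top(K_A+\varepsilon^2I)^{-1}y$. It shows that the penalty in (1) is at least $\frac14\int S_m\,dQ-\frac{m+n}2\log2$. ∎

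**Lemma 2.** *Let $\gamma_m=(\sup_xK(x,x)+\varepsilon^2)/m$. For $f\in C(\mathcal X)$,*
$$S_m(f)\ge\underline S_m(f):=\min_{h\in\mathcal H}\big\{\|h\|_{\mathcal H}^2+\|f-h\|^2/\gamma_m\big\}.$$
*Moreover, $S_m(f)\to\|f\|_{\mathcal H}^2$ uniformly on compact subsets of $\mathcal H$.*

*Proof.* Let $\iota:\mathcal H\to L^2(\rho)$ be the inclusion. It is injective, and $\iota\iota^*$ is the integral operator of $K$. For $\psi\in L^2(\rho)$, take the vector $u$ equal to $\psi(a_i)/m$ at each $a_i$ and zero on $A_0$. Then
$$S_m(f)\ge\mathbb E_A\big[2u^\top f_A-u^\top(K_A+\varepsilon^2I)u\big]\ge2\langle\psi,f\rangle-\langle\psi,(\iota\iota^*+\gamma_m)\psi\rangle.$$
Maximizing over $\psi$ and using (F5) proves the first claim.

For $f\in\mathcal H$, apply (F5) to evaluation on $A$ and choose $h=f$. This gives $S_m(f)\le\|f\|_{\mathcal H}^2$. By the spectral theorem,
$$\underline S_m(f)=\langle f,\iota^*\iota(\iota^*\iota+\gamma_m)^{-1}f\rangle_{\mathcal H}\uparrow\|f\|_{\mathcal H}^2.$$
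Dini's theorem makes this convergence uniform on compact sets. ∎

### A.3 Tanh networks are admissible

For a Matérn kernel, restrictions of smooth functions are dense in $\mathcal H$. Multiplying by a cutoff shows that, for smooth $\varphi$,
$$\|\varphi\|_{\mathcal H}\le C\|\varphi\|_{C^{n_0}([-1,2]^d)},\qquad n_0=\lceil\nu+d/2\rceil.\tag{6}$$

We use two identifiability results. By analyticity, they apply to functions restricted to $\mathcal X$.

- (Sussmann, 1992.) Suppose a 1HL tanh network has all $v_i\ne0$, all $w_i\ne0$, and $u_i\ne\pm u_j$ for $i\ne j$. Any network of the same width with the same function arises from it by permuting neurons and replacing some pairs $(v_i,u_i)$ by their negatives.
- (Fefferman, 1994; see also Vlačić and Bölcskei, 2019.) Every fully connected tanh architecture has an open dense set of parameters within which the function determines the parameters up to permutations and sign changes.

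**Lemma 3.** *Under a Matérn prior, fully connected tanh networks, including (4), are admissible on every box.*

*Proof.* The network is smooth in $(\theta,x)$. With (6), this gives the first two conditions.

By the results above, $g$ has finite fibers within some non-empty open set $O\subset\Theta$. Choose a point of $O$ where $Dg$ has maximal rank $r$, and a bounded linear map $L$ into $\mathbb R^r$ such that $L\,Dg$ has rank $r$ there. Nearby, $\ker Dg=\ker L\,Dg$. Hence $g$ is locally constant along the fibers of $L\circ g$, which are manifolds of dimension $k-r$. This forces $r=k$. ∎

## Appendix B. The renormalized objective is an evidence lower bound

We bound $I_m-r_m$ from both sides by $\operatorname{Ent}_V$. The model is admissible throughout.

### B.1 The upper bound

The proof adapts the mixture argument of Clarke and Barron (1994). A small extra component in the mixture handles the points where $J$ vanishes.

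**Proposition 2.** *If $Q_m\to Q$ on $M$, then $\limsup_m(I_m(Q_m)-r_m)\le\operatorname{Ent}_V(Q)$.*

*Proof.* Fix a bounded continuous $\psi$ on $C(\mathcal X)$, a number $\eta>0$, and a compact box $\Theta'$ containing $\Theta$ in its interior. Let $V'$ be Hausdorff measure on $g(\Theta')$, and put
$$\Lambda=e^\psi\big(V'+\eta\,g_*(\lambda|_{\Theta'})\big).$$
Let $p_f$ be the density of $Y$ given $A$ and $f$, and let $|\Lambda|$ be the total mass of $\Lambda$. By (F1),
$$I_m(Q_m)\le\log|\Lambda|+\int\mathcal R_m\,dQ_m,\qquad\mathcal R_m(f)=-\mathbb E_f\log\int\frac{p_{f'}(Y)}{p_f(Y)}\,\Lambda(df').\tag{7}$$
We claim that
$$\limsup_m\ \sup_{\theta\in\Theta}\big\{\mathcal R_m(g(\theta))+\psi(g(\theta))-r_m\big\}\le0.\tag{8}$$
By compactness, it suffices to check this along any subsequence with $\theta_m\to\theta\in\Theta$.

*Localization.* Let $w=\max(J(\theta),\eta)$ and $\delta>0$. There is a neighborhood $O\subset\Theta'$ of $\theta$ such that
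$$\Lambda\ge w\,e^{\psi(g(\theta))-\delta}\,g_*(\lambda|_O).$$
If $w=\eta$, this follows from the second component of $\Lambda$. Otherwise $J(\theta)>0$, so $g$ is injective near $\theta$, and it follows from (F4).

Restrict the integral in (7) to $f'=g(\theta_m+\varepsilon u/\sqrt m)$ with $|u|\le B$. For large $m$,
$$\mathcal R_m(g(\theta_m))+\psi(g(\theta))\le\delta-\log w+\frac k2\log\frac m{\varepsilon^2}-\mathbb E\log\int_{|u|\le B}e^{\Gamma_m(u)}du.\tag{9}$$
Here $\Gamma_m(u)=\sum_{a\in A}\big(\xi_a\Delta_u(a)-\frac12\Delta_u(a)^2\big)$ and $\Delta_u=(f'-g(\theta_m))/\varepsilon$.

*Quadratic expansion.* In the supremum norm, $\Delta_u=m^{-1/2}u\cdot\nabla g(\theta)+o(m^{-1/2})$, uniformly for $|u|\le B$. Since $|A_0|\le n$,
$$\Gamma_m(u)=u\cdot W_m-\tfrac12u^\top G(\theta)u+e_m(u),\qquad\sup_{|u|\le B}\mathbb E\,e_m(u)^2\to0,$$
where $W_m=m^{-1/2}\sum_{i\le m}\xi_{a_i}\nabla g(\theta)(a_i)$. The vectors $W_m$ have bounded moments of every order and converge in law to $W\sim\mathcal N(0,G(\theta))$. Put
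$$\Phi_B(y)=\log\int_{|u|\le B}e^{u\cdot y-\frac12u^\top G(\theta)u}\,du,$$
and let $\pi_y$ be the corresponding probability density on the ball. Its logarithm is $C(1+|y|)$-Lipschitz, so $\sup\pi_y\le C(1+|y|)^k$. By Jensen's inequality,
$$\log\int_{|u|\le B}e^{\Gamma_m(u)}du\ge\Phi_B(W_m)-\int|e_m(u)|\,\pi_{W_m}(u)\,du.$$
The last term has expectation tending to zero by Cauchy-Schwarz. Since $\Phi_B$ is Lipschitz, $\mathbb E\Phi_B(W_m)\to\mathbb E\Phi_B(W)$.

As $B\to\infty$, monotone convergence gives
$$\mathbb E\Phi_B(W)\uparrow\frac k2\log(2\pi e)-\log J(\theta),$$
with the value $+\infty$ when $J(\theta)=0$. Since $J(\theta)\le w$ and $\delta$ is arbitrary, (9) proves (8).

*Conclusion.* By (7) and (8),
$$\limsup_m(I_m(Q_m)-r_m)\le\log|\Lambda|-\int\psi\,dQ.$$
As $\eta\downarrow0$ and $\Theta'\downarrow\Theta$, the compact sets $g(\Theta')$ decrease to $M$, so $|\Lambda|\to\int e^\psi dV$. Now take the infimum over $\psi$ and use (F2). ∎

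### B.2 The lower bound

**Proposition 3.** *For every distribution $Q$ on $M$, $\liminf_m(I_m(Q)-r_m)\ge\operatorname{Ent}_V(Q)$.*

*Proof.* We may assume that $\operatorname{Ent}_V(Q)>-\infty$. We cut $M$ into nearly flat pieces, which become smaller near degenerate parameters, and estimate $f$ linearly on each piece.

*The pieces.* Let $C_0\ge1$ bound the first two derivatives of $g$ on $\Theta$, as a map into $C(\mathcal X)$. Let $\sigma(\theta)$ be the least singular value of $Dg(\theta):\mathbb R^k\to L^2(\rho)$. Then $\sigma$ is $C_0$-Lipschitz, $\sigma\le C_0$, and $J\le C_0^{k-1}\sigma$.

Fix $\eta\in(0,1)$. Call a dyadic sub-box $B$ of $\Theta$, with center $\theta_B$, *flat* if
$$C_0\operatorname{diam}B\le\eta\min(\sigma(\theta_B),1).$$
The maximal flat boxes $B_1,B_2,\dots$ have disjoint interiors and cover $\{\sigma>0\}\cap\Theta$. By (F4), the sets $M_j=g(B_j)\setminus\bigcup_{i<j}g(B_i)$ partition $M$ up to a $V$-null set. For $f\sim Q$, let $T$ be the index of its piece. Put $p_j=Q(M_j)$, and $Q^j=Q(\cdot\mid M_j)$ when $p_j>0$.

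*The index has finite entropy.* Let $l(j)$ be the dyadic generation of $B_j$. The parent of $B_j$, if it has one, is not flat. Hence $\sigma$ and $J$ are at most $C_\eta2^{-l(j)}$ on $B_j$. By (F4), the pieces of generation $l$ have total $V$-measure at most $C_\eta\lambda(\Theta)2^{-l}$.

It follows that $\int2^{l(T)/2}dV<\infty$, so (F2) gives $\mathbb E\,l(T)<\infty$. Generation $l$ has at most $2^{kl}$ boxes, and therefore $\operatorname{Ent}(T)<\infty$. The chain rules read
$$I_m(Q)=I(T;A,Y)+\sum_jp_jI_m(Q^j),\qquad\operatorname{Ent}_V(Q)=\operatorname{Ent}(T)+\sum_jp_j\operatorname{Ent}_V(Q^j).\tag{10}$$
By the law of large numbers, the infinite sequence of noisy values determines the coefficients of $f$ in an orthonormal basis, and thus determines $T$. So $I(T;A,Y)\uparrow\operatorname{Ent}(T)$ as $m\to\infty$.

*One piece.* Let $B=B_j$, and let $\mathbf e=(e_1,\dots,e_k)$ be an orthonormal basis of the range of $Dg(\theta_B)$. Put $U(f)=\langle f-g(\theta_B),\mathbf e\rangle\in\mathbb R^k$. For $\theta,\theta'\in B$, flatness gives
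$$\|g(\theta)-g(\theta')-Dg(\theta_B)(\theta-\theta')\|\le\eta\,\|Dg(\theta_B)(\theta-\theta')\|.$$
Thus $U$ is injective on $M_j$, and its inverse is $L$-Lipschitz with $L=\frac{1+\eta}{1-\eta}$. Consequently $U_*(V|_{M_j})\le L^k\lambda$, and
$$\operatorname{Ent}_\lambda(U_*Q^j)\ge\operatorname{Ent}_V(Q^j)-k\log L.$$

The estimator
$$\hat U=\frac1m\sum_{i\le m}\big(Y_{a_i}-g(\theta_B)(a_i)\big)\mathbf e(a_i)$$
is unbiased for $U(f)$. On $M_j$ we have $\|f-g(\theta_B)\|_\infty\le\eta$, so $\mathbb E|\hat U-U|^2\le k(\varepsilon^2+\eta^2)/m$. By data processing and (F3), for all $j$ and $m$,
$$I_m(Q^j)-r_m\ge\operatorname{Ent}_V(Q^j)-k\log L-\frac k2\log(1+\eta^2/\varepsilon^2).$$
Insert this in (10), let $m\to\infty$, and then let $\eta\downarrow0$. ∎

### B.3 Proof of Theorem 1

The set $M$ is compact in $\mathcal H$, so the topologies of $\mathcal H$, $C(\mathcal X)$ and $L^2(\rho)$ agree on it. By Lemma 2, $\log\ell_D-\frac12S_m$ converges uniformly on $M$ to the continuous function $\log\ell_D-\frac12\|\cdot\|_{\mathcal H}^2$. Also,
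$$\int\big(\log\ell_D-\tfrac12\|f\|_{\mathcal H}^2\big)\,dQ+\operatorname{Ent}_V(Q)=\log Z_D-\mathrm D_{KL}(Q,\Pi_D).$$
Lemma 1 and Propositions 2 and 3 now give (i) and (ii).

For (iii), let a subsequence of $Q_m$ converge to $Q^*$, and fix $Q\in\mathcal Q$. Apply (i) and (ii) to the two sides of $\mathcal L_m(Q)\le\mathcal L_m(Q_m)+o(1)$. This gives $\mathrm D_{KL}(Q^*,\Pi_D)\le\mathrm D_{KL}(Q,\Pi_D)$. The distributions on $M$ form a compact set, so a zero infimum implies $Q_m\to\Pi_D$. The limit of the optimal value then follows from (i) and (ii). ∎

## Appendix C. The effective prior of a wide tanh network is asymptotically Gaussian

We do not try to describe the law of the input weights under $\Pi^N$. Instead, we prove convergence conditionally on them, uniformly over their possible values.

### C.1 Preliminaries

Call a subset of Euclidean space *relatively dense* if every point is within some fixed distance of it. The next lemma is a multivariate Müntz theorem. Results of this type are classical (see Berndtsson, 1978), and we include a proof of the form we need.

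We use the Paley-Wiener-Schwartz theorem (Hörmander, 1983, Theorem 7.3.1). An entire function $F$ is the Laplace transform of a Schwartz distribution supported in a compact convex set $E$ if and only if, for some $C$ and $j$,
$$|F(z)|\le C(1+|z|)^{j}\exp\Big(\sup_{x\in E}\operatorname{Re}z\cdot x\Big).$$

**Lemma 4.** *Let $\tau$ be a compactly supported Schwartz distribution on $\mathbb R^d$. If $F(z)=\tau(e^{z\cdot x})$ vanishes on a relatively dense subset of $\mathbb R^d$, then $\tau=0$.*

*Proof.* Suppose that $\tau\ne0$ and that every real point is within $R_0$ of a real zero of $F$. Take a ball of radius $r>0$ that contains the support and has a support point on its boundary. Translating $\tau$ does not change the zeros of $F$. We may therefore assume that this point is $0$ and that the center is $-r\omega$, with $|\omega|=1$.

On the support, $\omega\cdot x\le-|x|^2/(2r)$. Hence $(t\omega+v)\cdot x\le r|v|^2/(2t)$ for $t>0$ and $v\in\mathbb R^d$. For $t\ge1$, define the entire function
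$$F_t(z)=F(t\omega+z)\,e^{-r\,z\cdot z/t}.$$
Put $\kappa=(\log2)/(2R_0)$ and $\delta=\kappa/(2r)$. For real $v,y$ with $|y|\le\delta t$,
$$|F_t(v+iy)|\le C(1+t+|v|+|y|)^je^{-r|v|^2/(2t)+r|y|^2/t}\le B_t:=C't^je^{\kappa\delta t/2}.$$
Let $b_t=\sup_{\mathbb R^d}|F_t|>0$ and $\kappa_t=\log(B_t/b_t)/(\delta t)$. The three-lines theorem, applied on the complex line through $v$ in direction $y$, gives
$$|F_t(v+iy)|\le b_te^{\kappa_t|y|}=B_te^{-\kappa_t(\delta t-|y|)},\qquad|y|\le\delta t.\tag{11}$$

For large $t$, Cauchy's estimate with radius $2R_0$ bounds every real unit directional derivative of $F_t$ by $b_te^{2R_0\kappa_t}/(2R_0)$. Every real point is within $R_0$ of a zero, so $b_t\le\frac12b_te^{2R_0\kappa_t}$. Thus $\kappa_t\ge\kappa$. Now (11) gives
$$\sup_{|z|\le1}|F(t\omega+z)|=O(e^{-ct}),\qquad c=\kappa\delta/4.$$
By Cauchy's estimates, $\tau(\pi(x)e^{t\omega\cdot x})=O(e^{-ct})$ for every polynomial $\pi$.

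Let $\tau_\pi$ be the image of $\pi\tau$ under $x\mapsto\omega\cdot x$. The function $e^{cz}\tau_\pi(e^{z\,\cdot})$ has exponential type. It is bounded on the positive real axis and polynomially bounded on the imaginary axis. By the Phragmén-Lindelöf principle in the two quadrants, it is polynomially bounded in the right half-plane. So $\tau_\pi$ is supported in $(-\infty,-c]$.

Choose a smooth $\chi$ supported in $[-c/2,\infty)$ and equal to $1$ near $0$. The compactly supported distribution $\chi(\omega\cdot x)\tau$ annihilates all polynomials, so it is zero. This contradicts $0\in\operatorname{supp}\tau$. ∎

**Lemma 5.** *If $K$ is a Matérn kernel and $\Sigma\subset\mathbb R^{d+1}$ is relatively dense, then $\{\phi_u:u\in\Sigma\}$ has dense span in $\mathcal H$.*

*Proof.* Let $h$ be orthogonal to these functions. By (6), $\tau(\varphi)=\langle h,\varphi|_{\mathcal X}\rangle_{\mathcal H}$ is a compactly supported distribution. Suppose that every point is within $R_0$ of $\Sigma$.

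Given $w_0\in\mathbb R^d$, choose $u_j=(w_j,b_j)\in\Sigma$ within $R_0$ of $(w_0,j)$. Along a subsequence, $w_j\to w$ with $|w-w_0|\le R_0$. Locally uniformly, together with all derivatives,
$$\phi_{u_j}\to1,\qquad\tfrac12e^{2b_j}(1-\phi_{u_j})\to e^{-2w\cdot x}.$$
The first limit gives $\tau(1)=0$, and the second then gives $\tau(e^{-2w\cdot x})=0$. By Lemma 4, $\tau=0$. Since smooth functions are dense in $\mathcal H$, we get $h=0$. ∎

We also use two Gaussian inequalities.

**(F6)** (Šidák, 1967.) For a centered Gaussian vector $(X_0,\dots,X_N)$ and $t_i\in[0,\infty]$,
$$\mathbb P(|X_i|\le t_i\text{ for all }i\ge0)\ge\mathbb P(|X_0|\le t_0)\,\mathbb P(|X_i|\le t_i\text{ for all }i\ge1).$$

**(F7)** (Brascamp and Lieb, 1976.) Let $B$ be positive definite. A probability density proportional to $e^{-x^\top Bx/2}$ times a log-concave function has covariance at most $B^{-1}$.

### C.2 Proof of Theorem 2

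Almost surely, $\max_{i\le N}|u_i^0|=O(\sqrt{\log N})$ and the empirical measures of the $u_i^0$ converge to $\mathcal N(0,I)$. Fix such an initialization. Write $\mathbf u=(u_1,\dots,u_N)$, $v_i=N^\beta z_i$ and $\alpha=N^{\beta-1/2}$. Then $f=\alpha\sum_iz_i\phi_{u_i}$ with $|z_i|\le1$.

*Step 1: the conditional law of the output weights.* Let $\operatorname{mult}(\theta)$ count the parameters in $\Theta$ with the same function as $\theta$. By (F4), $V$ is the image of $J(\theta)\,d\theta/\operatorname{mult}(\theta)$.

The constraints on the $v_i$ are invariant under permutations and sign changes. By Sussmann's theorem, $\operatorname{mult}$ is therefore finite and a function of $\mathbf u$ alone, outside a null set. Each of the $d+1$ derivatives of $g$ with respect to $u_i$ is proportional to $v_i$. So $J$ equals $\prod_i|z_i|^{d+1}$ times a function of $\mathbf u$.

Thus $\Pi^N$ is a mixture over $\mathbf u$ of laws in which $z$ has distribution proportional to
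$$e^{-\frac12\|f\|_{\mathcal H}^2}\prod_i\varpi(dz_i),$$
where $\varpi$ is the probability measure on $[-1,1]$ with density proportional to $|z|^{d+1}$.

*Step 2: a Gaussian representation.* We use the Hubbard-Stratonovich transformation. Let $\zeta$ be the isonormal Gaussian process on $\mathcal H$, so that $\mathbb Ee^{i\zeta(f)}=e^{-\|f\|_{\mathcal H}^2/2}$. Put
$$\chi(t)=\int\cos(tz)\,\varpi(dz),\qquad W=\prod_i\chi(\alpha\zeta(\phi_{u_i})).$$
Completing the square and integrating over $z$ gives, for $h\in\mathcal H$,
$$\mathbb E\big[e^{\langle f,h\rangle_{\mathcal H}}\mid\mathbf u\big]=e^{\frac12\|h\|_{\mathcal H}^2}\,\frac{\mathbb E[W\cos\zeta(h)]}{\mathbb E[W]}.\tag{12}$$
We show that the ratio tends to $1$. The difficulty is that $W$ can be negative.

*Step 3: removing the sign.* We have $\chi''(0)<0$, $|\chi(t)|<1$ for $t\ne0$, and $\chi(t)\to0$ at infinity. We can therefore choose $t_0,c>0$ such that:

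- $\chi>0$ and $(-\log\chi)''\ge c$ on $[-t_0,t_0]$;
- $|\chi(t)|\le\chi(t_0)$ for $|t|\ge t_0$.

Define $\bar W$ like $W$, with $\chi(\min(|t|,t_0))$ in place of $\chi(t)$. Then $|W|\le\bar W$, and $W=\bar W$ on the event
$$E=\Big\{\max_i|\alpha\zeta(\phi_{u_i})|\le t_0\Big\}.$$
Each factor of $\bar W$ is a mixture of indicators of symmetric intervals. By (F6) and a union bound,
$$\mathbb E[\bar W1_{E^c}]\le\mathbb E[\bar W]\sum_i\mathbb P\big(|\alpha\zeta(\phi_{u_i})|>t_0\big)\le\delta_N\,\mathbb E[\bar W],$$
where (6) allows
$$\delta_N=2N\exp\big(-c'N^{1-2\beta}/(\log N)^{n_0}\big)\to0.$$
Hence $\mathbb E[|W|1_{E^c}]\le\frac{\delta_N}{1-\delta_N}\mathbb E[W1_E]$ for large $N$. Let $\hat{\mathbb E}$ be expectation under the law of $\zeta$ reweighted by $W1_E$. Uniformly in $h$ and $\mathbf u$,
$$\frac{\mathbb E[W\cos\zeta(h)]}{\mathbb E[W]}=\hat{\mathbb E}\cos\zeta(h)+O(\delta_N).\tag{13}$$

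*Step 4: a variance bound.* Restrict $\zeta$ to the span of $h$ and the $\phi_{u_i}$. Its reweighted density is even. It is a log-concave function times the centered Gaussian density with precision $I+c\alpha^2\sum_i\phi_{u_i}\otimes\phi_{u_i}$. By (F7) and (F5),
$$2\big(1-\hat{\mathbb E}\cos\zeta(h)\big)\le\hat{\mathbb E}\,\zeta(h)^2\le D_N(h,\mathbf u),$$
where
$$D_N(h,\mathbf u)=\min_{y\in\mathbb R^N}\Big\{\Big\|h-\sum_iy_i\phi_{u_i}\Big\|_{\mathcal H}^2+\frac{|y|^2}{c\alpha^2}\Big\}.$$

*Step 5: $\sup_{\mathbf u}D_N(h,\mathbf u)\to0$.* Take any sequence of widths tending to infinity, with allowed configurations $\mathbf u$. Their empirical measures are tight, because each $u_i$ is within $R$ of $u_i^0$. Pass to a subsequence with limit $\mu$.

Every closed cube of half-side $R+1$ has $\mu$-mass at least the Gaussian mass of the concentric cube of half-side $1$. So $\operatorname{supp}\mu$ is relatively dense. By Lemma 5, for any $\eta>0$ there are finitely many distinct points $\bar u_j\in\operatorname{supp}\mu$ and coefficients $\bar y_j$ with
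$$\Big\|h-\sum_j\bar y_j\phi_{\bar u_j}\Big\|_{\mathcal H}<\eta.$$

Choose small disjoint open balls around the $\bar u_j$. Along the subsequence, each eventually contains at least a fixed positive fraction of the $u_i$. Divide $\bar y_j$ equally among the neurons in its ball. Since $u\mapsto\phi_u$ is continuous into $\mathcal H$, the resulting $y$ has approximation error below $2\eta$ when the balls are small enough. It also has $|y|^2/\alpha^2=O(N^{-2\beta})$. As $\eta$ is arbitrary, $D_N\to0$ along the subsequence, which proves the claim.

*Step 6: conclusion.* Average (12) over $\mathbf u$. By Steps 3 to 5, for every $h\in\mathcal H$,
$$\int e^{\langle f,h\rangle_{\mathcal H}}\,\Pi^N(df)\to e^{\frac12\|h\|_{\mathcal H}^2}.$$
Taking $h=\sum_jt_jK(x_j,\cdot)$ shows that the finite marginals of $\Pi^N$ converge to those of $P$.

By (13), for all large $N$ the left side is at most $2e^{\|h\|_{\mathcal H}^2/2}$ for all $h$ simultaneously. Take $h=t(K(x,\cdot)-K(x',\cdot))$. Since $K$ is Hölder continuous, the increments under $\Pi^N$ are uniformly sub-Gaussian, with scale bounded by a positive power of $|x-x'|$. Kolmogorov's criterion gives tightness in $C(\mathcal X)$, so $\Pi^N\to P$.

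Because $\ell_D$ is bounded, continuous and positive, $\Pi_D^N\to P_D$. Lemma 3 and Theorem 1(iii) give $\lim_mQ_{N,m}=\Pi_D^N$. Finally, $P_D$ has bounded density with respect to $P$, so Proposition 1 gives $\mathrm D_{KL}(Q_{N,m},P_D)=\infty$. ∎

## Appendix D. ReLU networks collapse onto affine functions

In Lemma 1, departing from an affine function costs a power of $m$ through $S_m$, while $I_m$ can repay only a logarithm. The constants below do not depend on the architecture.

### D.1 Preliminaries

**Lemma 6.** *Under the assumptions of Theorem 3, every network function $f$ satisfies*
$$\operatorname{dist}(f)^2\le Cp\,m^{-(1-3/(2s))}S_m(f).$$

*Proof.* Both sides are homogeneous of degree two, so it suffices to treat $S_m(f)\le1$ and omit this factor. Put $t=\gamma_m^{1/(2s)}$. By Lemma 2, there is a function $h$ with
$$\|h\|_{H^s(\mathbb R^d)}\le C,\qquad\|f-h\|_{L^2(\mathcal X)}\le Ct^s.$$
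In particular, $\|f\|_{L^2(\mathcal X)}\le C$. We must show that $\operatorname{dist}(f)\le C\sqrt p\,t^{s-3/2}$. This is immediate unless $t\le1/(4d+4)$, which we now assume.

*Second differences.* Let $\mathcal D$ consist of the coordinate vectors and the sums of two distinct coordinate vectors. For $e\in\mathcal D$, put
$$\Delta_ef(x)=f(x+te)-2f(x)+f(x-te).$$
Since $s\le2$, Plancherel's theorem gives $\|\Delta_eh\|_{L^2(\mathbb R^d)}\le Ct^s$. Hence $\|\Delta_ef\|_{L^2(\mathcal X_1)}\le Ct^s$ on $\mathcal X_1=[t,1-t]^d$.

The value $\Delta_ef(x)$ is zero unless the segment from $x-te$ to $x+te$ contains a breakpoint. By Fubini's theorem, such points $x\in\mathcal X_1$ form a set of measure at most $Cpt$. Cauchy-Schwarz gives
$$\|\Delta_ef\|_{L^1(\mathcal X_1)}\le C\sqrt p\,t^{s+1/2}.$$

*Smoothing.* Let $Z_e$, $e\in\mathcal D$, be independent with density $(1-|z|)_+$. Put $F(x)=\mathbb Ef(x+t\sum_eZ_ee)$. In the sense of distributions,
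$$\partial_e^2F(x)=t^{-2}\,\mathbb E\,\Delta_ef\Big(x+t\sum_{e'\ne e}Z_{e'}e'\Big).$$
The shifts move each coordinate by at most $dt$. On $\mathcal X_2=[(d+1)t,1-(d+1)t]^d$ we therefore have
$$\|\partial_e^2F\|_{L^1(\mathcal X_2)}\le C\sqrt p\,t^{s-3/2}.$$
By polarization, the same bound holds for all second partial derivatives of $F$. Two applications of Poincaré's inequality put $F$ within $C\sqrt p\,t^{s-3/2}$ of an affine function in $L^1(\mathcal X_2)$. The same is true of $f$, because
$$\|f-F\|_{L^2(\mathcal X_2)}\le2\|f-h\|_{L^2(\mathcal X)}+Ct\|h\|_{H^1(\mathbb R^d)}\le Ct.$$

*The boundary.* A best affine approximation of $f$ in $L^1(\mathcal X_2)$ has norm at most $2\|f\|_{L^1(\mathcal X_2)}\le C$, so it is bounded by a constant on $\mathcal X$. By Cauchy-Schwarz, the strip $\mathcal X\setminus\mathcal X_2$ adds at most $C\sqrt t\le Ct^{s-3/2}$ to the error. ∎

**Lemma 7.** *For $m\ge2$ and every distribution $Q$ of network functions,*
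$$I_m(Q)\le\frac14\int S_m\,dQ+Cq\log(mq).$$

*Proof.* We may assume that $\int S_m\,dQ<\infty$. Condition on $A$, and let $\bar m=|A|\le m+n$. Round each coordinate of $f_A$ down to a multiple of $1/\bar m$, and call the result $\tilde f$. By the chain rule and (F1),
$$I(f;Y)\le\operatorname{Ent}(\tilde f)+\frac{\mathbb E|f_A-\tilde f|^2}{2\varepsilon^2}\le\operatorname{Ent}(\tilde f)+\frac1{2\varepsilon^2}.$$

Let $B=1+\lceil\max_{a\in A}|f(a)|\rceil$. Given $B$, the vector $\tilde f$ is determined by which of the inequalities $f(a)\ge j/\bar m$ hold, for $a\in A$ and integers $|j|\le B\bar m$. There are at most $3B\bar m^2$ such inequalities. By Sauer's lemma, $\tilde f$ then takes at most $(4B\bar m^2)^q$ values.

Since $\sum_{b\ge1}1/(2b^2)<1$, we have $\operatorname{Ent}(B)\le\mathbb E\log(2B^2)$. Therefore
$$\operatorname{Ent}(\tilde f)\le\mathbb E\log(2B^2)+q\,\mathbb E\log(4B\bar m^2).$$
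The eigenvalues of $K_A+\varepsilon^2I$ are at most $C\bar m$, so
$$B^2\le C\bar m\big(1+f_A^\top(K_A+\varepsilon^2I)^{-1}f_A\big).$$
Averaging over $A$ and using Jensen's inequality gives
$$I_m(Q)\le C_1q\log\Big(m\Big(1+\int S_m\,dQ\Big)\Big).$$
Finally, apply $\log y\le y/a+\log a$ with $y=1+\int S_m\,dQ$ and $a=4C_1q$. ∎

### D.2 Proof of Theorem 3

If $\mathcal L_m(Q)=-\infty$, there is nothing to prove. Otherwise $\int S_m\,dQ<\infty$ by Lemma 1. That lemma also gives $\mathcal L_m(\delta_0)+c_m=\log\ell_D(0)$. Combining it with Lemma 7,
$$\mathcal L_m(Q)-\mathcal L_m(\delta_0)\le\log\frac{\sup\ell_D}{\ell_D(0)}-\frac14\int S_m\,dQ+Cq\log(mq).$$
Hence
$$\int S_m\,dQ\le Cq\log(mq)+4\big[\mathcal L_m(\delta_0)-\mathcal L_m(Q)\big]_+.$$
Integrating Lemma 6 against $Q$ proves (5). ∎
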